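\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\dob}{\operatorname{dob}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Guarantees for $k$-step Policy Gradients:\\ Escaping Local Optima with Windows Shorter than the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-step policy gradient of DeWeese and Qu optimizes a distribution over a restricted class of deterministic policies, drawing a new policy every $k$ steps. They bound the suboptimality of its critical points by $8\gamma^k g_{\max}/(1-\gamma)$, which is informative only when $k$ is comparable to the horizon $1/(1-\gamma)$. With no added assumption, we prove a stronger bound and show that its constants are exact. The bound depends on how much the value differences between policies vary across states. When this variation is bounded, a window of order $1/\sqrt{1-\gamma}$ is sufficient and, in the worst case, necessary. When the policies mix, the window can be independent of the horizon. Projected gradient descent and mirror descent reach the new bound without a smoothness assumption, and do so geometrically fast with increasing step sizes. Finally, we determine the smallest error that any first-order method can guarantee with $o(N/\log N)$ queries on a class of $N$ policies. One greedy step from a deterministic policy attains it.
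\end{abstract}

\section{Introduction}

Policy gradient methods can stall at poor critical points when the policy class is restricted, as it is under state aggregation or decentralized control \cite{BR}. DeWeese and Qu \cite{DQ} proposed a remedy that works for any class $\Pi$ of deterministic policies. They optimize a distribution $w$ on $\Pi$ and follow each sampled policy for a window of $k$ steps. Their main theorem \cite[Theorem 6.1]{DQ} states that every critical point of the resulting objective satisfies
\begin{equation}\label{eq:old}
\mathbb E_{\pi\sim w}[J^\pi(\mu)]-\min_{\pi\in\Pi}J^\pi(\mu)\le 4\gamma^kR,
\qquad R:=\frac{2g_{\max}}{1-\gamma}.
\end{equation}
Assuming smoothness, they also show that projected gradient descent and mirror descent meet this bound up to $O(1/T)$ after $T$ iterations \cite[Theorems 6.2 and 6.3]{DQ}.

Every policy is within $R$ of optimal, so \eqref{eq:old} says nothing until $\gamma^k<1/4$. A window of that length already contains three quarters of the discounted weight of a trajectory. For $\gamma=0.9$ this requires $k\ge14$, while the experiments of \cite{DQ} escape with $k$ between $3$ and $7$. We give guarantees for such short windows and determine how short a window can be.

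\subsection{Contribution}

Throughout, $\rho=\gamma^k$ and $c=\rho/(1-\rho)$.

\textbf{An Exact Bound for Critical Points:} Every policy in the support of a critical point is within
\begin{equation}\label{eq:Gamma}
\Gamma:=\min\{\Gamma_R,\Gamma_H\},\qquad
\Gamma_R:=(2\rho+c)R,\qquad
\Gamma_H:=cH\Big(1+\frac{2}{1-\rho\delta}\Big)
\end{equation}
of optimal (Theorem~\ref{thm:crit}). The relative span $H\in[0,R]$ and the mixing coefficient $\delta\in[0,1]$ are defined for every problem (Section~\ref{sec:def}). This result implies \eqref{eq:old}. Neither $\min\{R,\Gamma_R\}$ nor $\Gamma_H$ can be lowered, for any values of their parameters (Theorem~\ref{thm:tight}).

\textbf{Windows Shorter than the Horizon:} In terms of $g_{\max}$ alone, the gain over \eqref{eq:old} is a constant factor, and no more is possible. When $H\ll R$, the order of the required window changes. Let $\ell=H/(2g_{\max})$. A window $k\ge\sqrt{3\ell/(\varepsilon(1-\gamma))}$ makes all critical points $\varepsilon R$-optimal, and a three-state example shows that the square root is necessary. If the policies mix in $\tau$ steps, $k\ge10\tau/\varepsilon$ suffices for every $\gamma$ (Corollary~\ref{cor:window}).

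\textbf{Convergence with Unrestricted Step Sizes:} We prove smoothness instead of assuming it, and obtain the convergence theorems of \cite{DQ} with the error $\Gamma$. We also give bounds for arbitrary step sizes. They yield geometric convergence to this error, and exact optimality in finitely many steps when $\Gamma$ is below the smallest positive gap (Theorems~\ref{thm:pgd} and~\ref{thm:md}).

\textbf{An Optimal First-Order Method:} One greedy step from any deterministic policy has error at most $3cH\le3\ell R/k$, without any mixing. Improving the constant $3$ takes $\Omega(|\Pi|/\log|\Pi|)$ exact queries of the objective and its gradient (Theorem~\ref{thm:oracle}).

\section{Preliminaries}

\subsection{Markov Decision Process}

We consider a finite MDP with transition function $P$, initial distribution $\mu$, discount factor $\gamma\in(0,1)$ and costs $|g(s,a)|\le g_{\max}$. The class $\Pi$ is an arbitrary set of $N$ deterministic policies. A policy $\pi$ has transition matrix $P_\pi$ and discounted cost $J^\pi(s)$. Distributions on states are row vectors, so $J^\pi(\mu)=\mu J^\pi$. Let $\pi^*$ minimize $J^\pi(\mu)$ over $\Pi$. For $\pi\in\Pi$ and for $w$ in the simplex $\Delta(\Pi)$, put
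\[
\gap(\pi)=J^\pi(\mu)-J^{\pi^*}(\mu)\in[0,R],\qquad \gap(w)=\sum_\pi w_\pi\gap(\pi).
\]
The vertex of $\Delta(\Pi)$ at $\pi$ is $e_\pi$, and $e_*=e_{\pi^*}$. We call a problem \emph{blind} if $\Pi$ consists of the constant policies $\pi_j\equiv j$, one for each action $j$. This is state aggregation with a single observation.

Write $\spn(f)=\max f-\min f$. The Dobrushin coefficient $\dob(K)$ of a stochastic matrix is the largest total variation distance between two of its rows. It is convex and submultiplicative, and $\spn(Kf)\le\dob(K)\spn(f)$.

\subsection{The $k$-step Evaluation}

Following \cite{DQ}, draw an independent $\pi\sim w$ at each of the times $0,k,2k,\dots$ and follow it for $k$ steps. One window of $\pi$ has transition matrix $K_\pi=P_\pi^k$ and discounted cost $C_\pi=J^\pi-\rho K_\pi J^\pi$. Let $K_w$ and $C_w$ be their averages under $w$. The $k$-step value function, $Q$-function and unnormalized occupancy are
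\[
V=(I-\rho K_w)^{-1}C_w,\qquad Q_\pi=C_\pi+\rho K_\pi V,\qquad \nu=\mu(I-\rho K_w)^{-1}.
\]
All three depend on $w$, and $d=(1-\rho)\nu$ is a probability distribution.

The objective is $F(w)=\mu V$, written $J^{w,k}(\mu)$ in \cite{DQ}. It is a rational function with no poles near the simplex. Let $G=\nabla F$. A point $w$ is \emph{critical} if $\ip{G(w)}{v-w}\ge0$ for all $v\in\Delta(\Pi)$. This includes all points with zero gradient and all local minima.

\section{Related Works}

The closest work is \cite{DQ}. The method, its gradient formula, and the plan of combining approximate gradient dominance with a descent lemma all come from there. We know of no later improvement of \eqref{eq:old} and of no earlier matching lower bound.

\textbf{Gradient Dominance:} Global guarantees for ordinary policy gradients use distribution mismatch coefficients and closure conditions \cite{AKLM,BR}, or assume variational gradient dominance \cite{SKM}. We use none of these. Increasing step sizes are a known way to obtain geometric rates for unrestricted policy mirror descent \cite{Xiao}.

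\textbf{Mixtures of Controllers:} Zaki et al.\ \cite{Zaki} study policy gradients over mixtures with $k=1$. They mention less frequent switching as a possible extension.

\textbf{Span and Mixing:} Span and mixing time are familiar substitutes for the horizon. Azar et al.\ \cite{Azar} use the span to bound the regret of selecting among given policies. Baxter and Bartlett \cite{BB} relate the bias of a gradient estimate to mixing. Neither concerns the critical points of $F$. The common function subtracted in our definition of $H$ is a shaping potential in the sense of \cite{Ng}.

\textbf{Lookahead:} Tree search can remove stationary points \cite{Koren} and speed up policy mirror descent \cite{PB}. Those methods optimize the actions within the lookahead, whereas here each window follows one member of $\Pi$.

\textbf{Query Lower Bounds:} Theorem~\ref{thm:oracle} hides a rank-one matrix in Gaussian noise. This device is standard for matrix-vector queries; see \cite{SER}. We supply the reduction from $k$-step gradients and prove the estimate that we need.

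\section{Switching Effects in $k$-step Policy Gradients}

\subsection{Revisiting the $k$-step Gradient}

The $k$-step policy gradient theorem of \cite{DQ} reads $G_\pi=\nu Q_\pi$ in our notation. We rewrite it as a statement about tangent planes.

\begin{theorem}[Tangent Identity]\label{thm:tangent}
For all $w\in\Delta(\Pi)$ and $\pi\in\Pi$,
\[
F(w)+\ip{G(w)}{e_\pi-w}=J^\pi(\mu)+E_\pi(w),
\]
where
\begin{align}
E_\pi(w)&=\rho\,\mu K_\pi(V-J^\pi)+(\nu-\mu)(Q_\pi-V)\label{eq:E1}\\
&=c\,d\,(K_w-K_\pi)(J^\pi-V).\label{eq:E2}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:tangent}. Every tangent plane of $F$ thus estimates the true values of all policies in $\Pi$ at once.

\subsection{Running Example}\label{sec:running}

Fix a number $H\in(0,R]$. Let $b=\min\{H,2g_{\max}\}$ and $x=1-b/H$, so that $x\in[0,\gamma]$. Consider a blind problem whose states and actions are both $\{0,1,2\}$, with $\mu$ uniform on $\{1,2\}$. We specify rewards in $[0,2g_{\max}]$, and the cost is $g_{\max}$ minus the reward.
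\begin{itemize}
\item If $\{i,j\}=\{1,2\}$, action $j$ at state $i$ earns $b$. The state stays at $i$ with probability $x/\gamma$ and otherwise moves to $j$.
\item Action $j\in\{1,2\}$ at state $j$ or state $0$ earns nothing and leaves the state unchanged.
\item Action $0$ always earns $(1-\gamma)Y$ and moves to state $0$. Here $Y\in(H/2,R]$ is a parameter.
\end{itemize}
From $\mu$, the policies $\pi_1$ and $\pi_2$ each earn $H/2$ in total. The optimal policy $\pi_0$ earns $Y$.

\subsection{Origin of the Error}

Suppose the horizon is long and the window is long enough to complete most moves. The even mixture of $\pi_1$ and $\pi_2$ collects about $H$ at each switch, hence about $H/(2(1-\rho))$ in total. Trying $\pi_0$ for one window earns $(1-\rho)Y$ and forfeits all later switching rewards. The gradient therefore rejects $\pi_0$ until $Y$ is of order $H/(1-\rho)^2$.

One factor $1/(1-\rho)$ counts the switches. The other appears because a single window affects all later switches. Mixing removes the second factor, and so does evaluating the gradient at a deterministic policy, which never switches.

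\section{Measuring the Effect of a Switch}\label{sec:def}

\subsection{Relative Span and Mixing Coefficient}

\begin{definition}
The \emph{relative span} and the \emph{mixing coefficient} of the problem are
\[
H=\min_{\phi:\mathcal S\to\mathbb R}\ \max_{\pi\in\Pi}\ \spn(J^\pi-\phi),
\qquad \delta=\max_{\pi\in\Pi}\dob(K_\pi).
\]
We write $\ell=H/(2g_{\max})$, so that $H=\ell(1-\gamma)R$.
\end{definition}

Taking $\phi=0$ gives $H\le\max_\pi\spn(J^\pi)\le R$. Also, $\max_{\pi,\pi'}\spn(J^\pi-J^{\pi'})$ lies between $H$ and $2H$. Thus $H$ measures how much the comparison of two policies depends on the starting state.

\subsection{Applications}\label{sec:apps}

\textbf{Mixing Policies:} Suppose $\dob(P_\pi^\tau)\le1/2$ for all $\pi\in\Pi$. Then $\spn(J^\pi)\le2g_{\max}\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}$. Hence $\ell\le2\tau$ for every $\gamma$, and $\delta\le1/2$ whenever $k\ge\tau$.

\textbf{Problems that Do Not Mix:} The relative span can be small when $\delta=1$, as in the running example. Any term common to all the functions $J^\pi$, such as the value of an uncontrolled cost process, is absorbed by $\phi$.

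\section{Theoretical Guarantees}

\subsection{Near Optimal Critical Points}

\begin{theorem}\label{thm:crit}
Let $w$ be a critical point of $F$. Then every $\pi$ with $w_\pi>0$ satisfies
\[
\gap(\pi)\le\Gamma=\frac{\gamma^k}{1-\gamma^k}\min\Big\{(3-2\gamma^k)R,\ \Big(1+\frac{2}{1-\gamma^k\delta}\Big)H\Big\}.
\]
In particular, $\gap(w)\le\min\{R,\Gamma\}\le(2+\sqrt2)\gamma^kR$.
\end{theorem}

The guarantee holds for every sampled policy, and not only in expectation. So if $\Gamma$ is below the smallest positive gap, all critical points are exactly optimal.

The next theorem shows that the bound is sharp, even for the iterates of standard algorithms. Projected gradient descent and multiplicative weights are recalled in Sections~\ref{sec:pgd} and~\ref{sec:md}.

\begin{theorem}\label{thm:tight}
Fix $\gamma\in(0,1)$ and $k\ge1$.
\begin{enumerate}
\item[(a)] Let $H>0$, $\delta\in[0,1]$ and $0<\Lambda<\Gamma_H$. Some blind problem with relative span at most $H$ and mixing coefficient $\delta$ has a strict local minimum $u$ with $\gap(u)>\Lambda$. On this problem, projected gradient descent and multiplicative weights from the uniform distribution satisfy $\gap(w^t)>\Lambda$ for all $t$ and all positive step sizes.
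\item[(b)] Let $g_{\max}>0$ and $0<\Lambda<\min\{R,\Gamma_R\}$. The conclusions of (a) about $u$ and $w^t$ hold for some blind problem with $|g|\le g_{\max}$.
\item[(c)] Let $g_{\max}>0$ and $H\in(0,R]$. The running example has relative span at most $H$. For a suitable $Y$, it has a local minimum with gap at least $\frac1{10}\min\{R,\Gamma\}$, where $\Gamma$ is evaluated at this $H$ and at $\delta=1$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give the exact worst case when either $(H,\delta)$ or $g_{\max}$ is prescribed. Part (c) prescribes both $H$ and $g_{\max}$ and loses only a constant.

\begin{corollary}[Window Length]\label{cor:window}
Let $0<\varepsilon<1/2$.
\begin{enumerate}
\item[(a)] If $k\ge\sqrt{3\ell/(\varepsilon(1-\gamma))}$, then $\Gamma\le\varepsilon R$.
\item[(b)] If $0<H\le\varepsilon R$ and $k\le\frac13\sqrt{\ell/(\varepsilon(1-\gamma))}$, then for a suitable $Y$ the running example has a local minimum with gap above $\varepsilon R$.
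\item[(c)] If $\dob(P_\pi^\tau)\le1/2$ for all $\pi\in\Pi$ and $k\ge10\tau/\varepsilon$, then $\Gamma\le\varepsilon R$.
\end{enumerate}
\end{corollary}

For the same accuracy, \eqref{eq:old} requires $k\ge\ln(4/\varepsilon)/\ln(1/\gamma)$, which grows linearly in the horizon.

\subsection{Projected Gradient Descent}\label{sec:pgd}

Call $F$ \emph{$\beta$-smooth} in a norm if $F(v)\le F(w)+\ip{G(w)}{v-w}+\frac\beta2\|v-w\|^2$ on the simplex. By Lemma~\ref{lem:smooth}, this always holds in the $\ell_1$ norm with
\[
\beta_1=\frac{\Gamma}{1-\rho\delta},
\]
and hence in the Euclidean norm with $N\beta_1$. The smoothness constant itself therefore decays exponentially in $k$. For step sizes $\eta_t>0$, write $S_T=\sum_{t<T}\eta_t$.

\begin{theorem}\label{thm:pgd}
Let $w^{t+1}=\operatorname{Proj}_{\Delta(\Pi)}(w^t-\eta_tG(w^t))$ and $T\ge1$.
\begin{enumerate}
\item[(a)] If $\eta_t=\eta$ and $F$ is $(1/\eta)$-smooth in the Euclidean norm, which holds whenever $\eta N\beta_1\le1$, then $\gap(w^T)\le\Gamma+\|e_*-w^0\|_2^2/(2\eta T)$.
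\item[(b)] For arbitrary step sizes, $\gap(w^T)\le\Gamma+1/\eta_{T-1}$.
\item[(c)] Suppose every suboptimal policy has gap at least $\Gamma+\kappa$, where $\kappa>0$. For arbitrary step sizes, $\gap(w^T)=0$ whenever $S_T\ge2/\kappa$.
\end{enumerate}
\end{theorem}

\subsection{Mirror Descent}\label{sec:md}

Let $\Phi$ be a mirror map that is differentiable at the iterates, scaled to be $1$-strongly convex in a norm $\|\cdot\|$. With Bregman divergence $D_\Phi$, mirror descent is
\[
w^{t+1}=\operatorname*{argmin}_{v\in\Delta(\Pi)}\ \eta_t\ip{G(w^t)}{v}+D_\Phi(v,w^t).
\]
For negative entropy this is multiplicative weights, $w^{t+1}_\pi\propto w^t_\pi\exp(-\eta_tG_\pi(w^t))$.

\begin{theorem}\label{thm:md}
Let $T\ge1$.
\begin{enumerate}
\item[(a)] If $\eta_t=\eta$ and $F$ is $(1/\eta)$-smooth in $\|\cdot\|$, then $\gap(w^T)\le\Gamma+D_\Phi(e_*,w^0)/(\eta T)$.
\item[(b)] For arbitrary step sizes, the average $\bar w=S_T^{-1}\sum_{t<T}\eta_tw^{t+1}$ satisfies $\gap(\bar w)\le\Gamma+D_\Phi(e_*,w^0)/S_T$.
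\item[(c)] For multiplicative weights from the uniform distribution with arbitrary step sizes,
\[
\gap(w^T)\le\Gamma+\frac{\ln N}{S_T},\qquad
w^T_\pi\le\exp\big(-S_T(\gap(\pi)-\Gamma)\big)\quad\text{for all }\pi.
\]
\end{enumerate}
\end{theorem}

Since gaps never exceed $R$, part (a) of these two theorems implies the performance bounds of \cite[Theorems 6.2 and 6.3]{DQ}. With $\eta_t=2^t\eta_0$, the excess over $\Gamma$ in Theorem~\ref{thm:pgd}(b) and Theorem~\ref{thm:md}(b,c) is $O(2^{-T})$.

\subsection{General First-Order Methods}

A \emph{first-order method} chooses points $w\in\Delta(\Pi)$ adaptively, observes $F(w)$ and $G(w)$ exactly, and outputs a policy $\hat\pi\in\Pi$. It may be randomized. It may know $\gamma$, $k$, $\mu$, $P$, $\Pi$ and a bound on the relative span, but it learns about the costs only through its queries.

\begin{theorem}\label{thm:oracle}
Fix $\gamma\in(0,1)$ and $k\ge1$.
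\begin{enumerate}
\item[(a)] Let $w$ be any vertex of $\Delta(\Pi)$ and let $\hat\pi$ minimize $G_\pi(w)$. Then $\gap(\hat\pi)\le3cH\le3\ell R/k$.
\item[(b)] Let $H>0$, $N\ge2$ and $\varepsilon\in(0,1)$. For every first-order method that makes $T$ queries, there is a blind problem with $N$ policies, $\delta=0$ and relative span at most $H$ on which
\[
\Pr\big[\gap(\hat\pi)\le(1-\varepsilon)\,3cH\big]\le\frac3N+\frac{16}{\varepsilon}\sqrt{\frac{T\ln N}{N}}.
\]
\end{enumerate}
\end{theorem}

As $N\to\infty$, the optimal worst-case error therefore tends to $3cH$ for every query budget with $1\le T=o(N/\log N)$. The range of budgets is sharp up to the logarithm, since querying all $N$ vertices identifies $\pi^*$.

\section{The Two-State Example}

We compare the bounds on the main example of \cite{DQ}, which originates in \cite{BR}. It is a blind problem with two states, left and right, and one action leading to each. Changing state costs $2$, staying left costs $1$, and staying right costs $0$. The initial distribution is $(0.6,0.4)$.

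Put $Z=1/(1-\gamma)$. The left policy has values $(Z,Z+1)$ and the right policy has values $(2,0)$. Their difference has span $3$. So $H=3/2$, $\delta=0$ and $\Gamma\le4.5c$, while the left policy has gap $Z-0.8$.

At $\gamma=0.8$, Theorem~\ref{thm:crit} shows that all critical points are optimal for $k\ge4$. The simulations in \cite{DQ} escape at $k=3$. Bound \eqref{eq:old} excludes the left policy only for $k\ge11$, even after centering the costs so that $g_{\max}=1$.

For general $\gamma$, Bernoulli's inequality gives $c\le(Z-1)/k$. Hence $k=5$ suffices for \emph{every} discount factor, whereas the window required by \eqref{eq:old} diverges as $\gamma\to1$.

\section{Proof Sketch}

The proofs, given in full in Appendix~\ref{app:proofs}, have three parts.

\textbf{Part 1)} By \eqref{eq:E2}, the error of a tangent plane is controlled by $\spn(J^\pi-V)$. The difference $V-\sum_\pi w_\pi J^\pi$ solves a Bellman equation whose cost is the effect of one switch. Bounding its span gives $G_\pi(w)-G_{\pi^*}(w)\ge\gap(\pi)-\Gamma$ for all $w$ and $\pi$. Theorem~\ref{thm:crit} follows.

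\textbf{Part 2)} This inequality bounds the gap of one point using the gradient at any other point. The iterates therefore need not stay close together, which is why arbitrary step sizes are allowed.

\textbf{Part 3)} For the lower bounds, we use many poor policies that are rewarded for switching among themselves, and one good policy that destroys this reward. For the query bound, we make $F$ a quadratic form whose diagonal holds the policy values, and hide one diagonal entry in noise.

\section{Future Works / Discussion}

As in \cite{DQ}, the gradient has one coordinate per policy, and $N$ can be exponential in the size of the problem. Our results bound window lengths and iteration counts; they do not give polynomial running times. They also assume exact gradients. Compact parametrizations and sampled gradients remain to be studied. A smaller question is whether the logarithm in Theorem~\ref{thm:oracle}(b) can be removed.

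\appendix

\section{Proofs}\label{app:proofs}

\subsection{Tangent Identity}\label{app:tangent}

\begin{proof}[Proof of Theorem~\ref{thm:tangent}]
Differentiating $(I-\rho K_w)V=C_w$ in $w_\pi$ gives $(I-\rho K_w)\partial_\pi V=Q_\pi$, so $G_\pi=\nu Q_\pi$. Since $\sum_\pi w_\pi Q_\pi=V$,
\[
F(w)+\ip{G(w)}{e_\pi-w}=\mu V+\nu(Q_\pi-V)=\mu Q_\pi+(\nu-\mu)(Q_\pi-V).
\]
Substituting $Q_\pi=J^\pi+\rho K_\pi(V-J^\pi)$ into $\mu Q_\pi$ gives \eqref{eq:E1}. The same formula gives $Q_\pi-V=(I-\rho K_\pi)(J^\pi-V)$. From $\nu=\mu+\rho\nu K_w$ and $\rho\nu=cd$, we get $\nu(I-\rho K_\pi)=\mu+cd(K_w-K_\pi)$. Substituting into $\mu V+\nu(Q_\pi-V)$ gives \eqref{eq:E2}.
\end{proof}

\subsection{Main Results}

\subsubsection{Part 1) Uniform Accuracy of the Gradient}

\begin{lemma}\label{lem:error}
For all $w,v\in\Delta(\Pi)$ and $\pi,\pi'\in\Pi$:
\begin{enumerate}
\item[(a)] $E_\pi(w)-E_{\pi'}(w)\le\Gamma$;
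\item[(b)] $E_\pi(w)+\mathbb E_{\pi''\sim v}[J^{\pi''}(\mu)]-F(v)\le\Gamma$;
\item[(c)] if $w$ is a vertex, then $E_\pi(w)-E_{\pi'}(w)\le3cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The bound $\Gamma_R$.} The functions $V$, $J^\pi$ and $Q_\pi$ take values in $[-R/2,R/2]$. The measure $\nu-\mu$ is nonnegative and has mass $c$. So \eqref{eq:E1} gives
\[
E_\pi\le\rho R+cR,\qquad E_\pi-E_{\pi'}\le2\rho R+(\nu-\mu)(Q_\pi-Q_{\pi'})\le\Gamma_R.
\]
At every point of the simplex we also have
\[
\sum_\pi w_\pi J^\pi(\mu)-F(w)=\rho\sum_\pi w_\pi\,\mu K_\pi(J^\pi-V)\le\rho R.
\]
This proves (a) and (b) with $\Gamma_R$.

\emph{The bound $\Gamma_H$.} By the definition of $H$, we can write $J^\pi=\phi+\alpha_\pi+h_\pi$, where $\alpha_\pi$ is a constant and $0\le h_\pi\le H$. Let $\bar J$ and $\bar h$ be the averages of $J^\pi$ and $h_\pi$ under $w$, and put $U=V-\bar J$. The equation $V=C_w+\rho K_wV$ becomes
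\begin{equation}\label{eq:U}
U=\rho r+\rho K_wU,\qquad r:=\sum_\pi w_\pi K_\pi(\bar J-J^\pi)=\sum_\pi w_\pi K_\pi(\bar h-h_\pi).
\end{equation}
In the last equality, $\phi$ cancels and the constants average to zero. Since $\|\bar h-h_\pi\|_\infty\le H$, we have $\|r\|_\infty\le H$ and $\spn(r)\le2\delta H$. Since $\dob(K_w)\le\delta$, it follows that
\begin{equation}\label{eq:spans}
\|U\|_\infty\le cH,\qquad \spn(U)\le\frac{2\rho\delta H}{1-\rho\delta},\qquad
\spn(J^\pi-V)\le2H+\spn(U)\le\frac{2H}{1-\rho\delta}.
\end{equation}
Both $dK_w$ and $dK_\pi$ are probability distributions, so \eqref{eq:E2} gives $E_\pi\le2cH/(1-\rho\delta)$. At every point of the simplex, $\mu\bar J-F=-\mu U\le cH$. Adding these bounds proves (b) with $\Gamma_H$.

Since $K_w-K_\pi$ annihilates constants, \eqref{eq:E2} also reads
\begin{equation}\label{eq:E3}
E_\pi=c\,d\,(K_w-K_\pi)(h_\pi-\bar h-U).
\end{equation}
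Therefore
\[
\frac{E_\pi-E_{\pi'}}{c}=dK_w(h_\pi-h_{\pi'})-dK_\pi(h_\pi-\bar h)+dK_{\pi'}(h_{\pi'}-\bar h)+d(K_\pi-K_{\pi'})U\le3H+\spn(U).
\]
By \eqref{eq:spans}, the right side is at most $\Gamma_H/c$, which proves (a). At a vertex $U=0$, which proves (c).
\end{proof}

Theorem~\ref{thm:tangent} gives $G_\pi-G_{\pi^*}=\gap(\pi)+E_\pi-E_{\pi^*}$. So for every optimal $\pi^*$, every $\pi$, and all $v,w\in\Delta(\Pi)$,
\begin{equation}\label{eq:key}
\gap(\pi)\le\Gamma+G_\pi(w)-G_{\pi^*}(w),\qquad \gap(v)\le\Gamma+\ip{G(w)}{v-e_*}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
At a critical point, each $\pi$ in the support minimizes $G_\pi(w)$. Hence $\gap(\pi)\le\Gamma$ by \eqref{eq:key}. If $\rho\le1-1/\sqrt2$, then $\Gamma_R=(2+\frac1{1-\rho})\rho R\le(2+\sqrt2)\rho R$. Otherwise $R\le(2+\sqrt2)\rho R$.
\end{proof}

Put $\lambda=k\ln(1/\gamma)\ge k(1-\gamma)$. We will use the inequalities
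\begin{equation}\label{eq:elem}
c=\frac1{\exp(\lambda)-1}\le\frac1{k(1-\gamma)},\qquad
\frac{\rho}{(1-\rho)^2}=\frac1{4\sinh^2(\lambda/2)}\le\frac1{k^2(1-\gamma)^2}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:window}(a,c)]
We always have $\Gamma_H\le3\rho H/(1-\rho)^2\le3\ell R/(k^2(1-\gamma))$, which gives (a). In (c), Section~\ref{sec:apps} gives $\delta\le1/2$ and $\ell\le2\tau$. So $\Gamma_H\le5cH\le10\tau R/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}(a)]
Since $G_{\hat\pi}\le G_{\pi^*}$, Lemma~\ref{lem:error}(c) gives $\gap(\hat\pi)\le E_{\pi^*}-E_{\hat\pi}\le3cH$. Now apply \eqref{eq:elem}.
\end{proof}

\subsubsection{Part 2.1) Projected Gradient Descent}

\begin{proof}[Proof of Theorem~\ref{thm:pgd}]
This is mirror descent with $D_\Phi(v,w)=\frac12\|v-w\|_2^2$, which is at most $1$ on the simplex. Part (a) is a case of Theorem~\ref{thm:md}(a), proved below. For (b), Lemma~\ref{lem:three} gives $\ip{G(w^{T-1})}{w^T-e_*}\le1/\eta_{T-1}$, and \eqref{eq:key} applies.

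For (c), let $m_t$ be the mass of $w^t$ on suboptimal policies. Projection onto the simplex has the form $w^{t+1}_\pi=(w^t_\pi+y_\pi)_+$, where $y_\pi=\theta-\eta_tG_\pi(w^t)$ for a scalar $\theta$. By \eqref{eq:key}, $y_{\pi'}\ge y_\pi+\eta_t\kappa$ whenever $\pi'$ is optimal and $\pi$ is not.

If some suboptimal $\pi$ has $y_\pi\ge-\eta_t\kappa/2$, every optimal coordinate grows by at least $\eta_t\kappa/2$. Otherwise, every suboptimal coordinate satisfies $w^{t+1}_\pi\le(w^t_\pi-\eta_t\kappa/2)_+$. In both cases $m_{t+1}\le(m_t-\eta_t\kappa/2)_+$. Hence $m_T\le(1-\kappa S_T/2)_+$.
\end{proof}

\subsubsection{Part 2.2) Mirror Descent}

\begin{proof}[Proof of Theorem~\ref{thm:md}]
(a) Smoothness, strong convexity and Lemma~\ref{lem:three} give, for every $v\in\Delta(\Pi)$,
\begin{align*}
F(w^{t+1})&\le F(w^t)+\ip{G(w^t)}{w^{t+1}-w^t}+\eta^{-1}D_\Phi(w^{t+1},w^t)\\
&\le F(w^t)+\ip{G(w^t)}{v-w^t}+\eta^{-1}\big(D_\Phi(v,w^t)-D_\Phi(v,w^{t+1})\big).
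\end{align*}
Taking $v=w^t$ shows that $F(w^t)$ is nonincreasing. Now take $v=e_*$, apply Theorem~\ref{thm:tangent}, and average over $t<T$:
\[
F(w^T)\le J^{\pi^*}(\mu)+\frac1T\sum_{t<T}E_{\pi^*}(w^t)+\frac{D_\Phi(e_*,w^0)}{\eta T}.
\]
Add $\mathbb E_{\pi\sim w^T}[J^\pi(\mu)]-F(w^T)$ to both sides and apply Lemma~\ref{lem:error}(b).

(b) By \eqref{eq:key} and Lemma~\ref{lem:three},
\[
\eta_t\big(\gap(w^{t+1})-\Gamma\big)\le D_\Phi(e_*,w^t)-D_\Phi(e_*,w^{t+1}).
\]
Sum over $t<T$ and use the linearity of $\gap$.

(c) Put $\bar G=S_T^{-1}\sum_{t<T}\eta_tG(w^t)$. Then $w^T_\pi\propto\exp(-S_T\bar G_\pi)$, and by averaging, \eqref{eq:key} holds with $\bar G$ in place of $G(w)$. The bound on $w^T_\pi$ follows from $w^T_\pi\le w^T_\pi/w^T_{\pi^*}$. Moreover, $w^T$ is a single mirror step from $w^0$ with vector $\bar G$ and step size $S_T$. Lemma~\ref{lem:three} gives $S_T\ip{\bar G}{w^T-e_*}\le D_\Phi(e_*,w^0)=\ln N$, and \eqref{eq:key} completes the proof.
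\end{proof}

\subsubsection{Part 3.1) Worst-Case Local Minima}

In a blind problem with given transitions, any functions $J^j$ can be realized as the values of the policies $\pi_j$. It suffices to set
\begin{equation}\label{eq:realize}
g(s,j)=J^j(s)-\gamma\sum_{s'}P(s'\mid s,j)J^j(s').
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a,b)]
Both constructions have actions $0,1,\dots,n$ and are symmetric in $1,\dots,n$. The policy $\pi_0$ is optimal. All other policies have the same gap $\Lambda'$, chosen independently of $n$ and strictly between $\Lambda$ and the relevant upper bound. Let $u$ be uniform on $\pi_1,\dots,\pi_n$, and let $v(p)=(1-p)u+pe_0$. We verify two properties:
\begin{enumerate}
\item[(i)] $u$ is the unique minimizer of $F$ on the face $\{w_0=0\}$;
\item[(ii)] $\frac{d}{dp}F(v(p))\big|_{p=0}$ is bounded below by a positive constant for all large $n$.
\end{enumerate}

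\emph{Construction for (a).} The states are $A=\{a_1,\dots,a_n\}$ and $B=\{b_0,\dots,b_n\}$, and $\mu$ is uniform on $A$. Action $0$ always leads to $b_0$. From $A$, action $j\ge1$ leads to $a_j$. From $B$, it leads to $b_j$ with probability $\delta^{1/k}$ and to $a_j$ otherwise. A window of $\pi_j$ started in $B$ ends in $B$ with probability $\delta$, so the mixing coefficient is $\delta$. Define
\[
h_j(a_i)=H\,\mathbf 1[j\in\{0,i\}],\qquad h_j(b_i)=H\,\mathbf 1[j\ne i],\qquad H'=(1-1/n)H.
\]
Using \eqref{eq:realize}, set $J^j=h_j$ for $j\ge1$ and $J^0=h_0-H'-\Lambda'$. The relative span is at most $H$, and $\gap(\pi_j)=\Lambda'$ for $j\ge1$.

On the face $\{w_0=0\}$, the process stays in $A$. There the function $r$ of \eqref{eq:U} equals $H(\|w\|_2^2-1)$. So $F(w)=H/n+cH(\|w\|_2^2-1)$, which gives (i).

At $w=u$, we have $\bar h(a_j)=H/n$ and $\bar h(b_j)=H'$ for $j\ge1$, and $\bar h(b_0)=H$. Hence $r=-H'$ on $A$ and $r=(2\delta-1)H'$ on $B$. By \eqref{eq:U}, $U$ takes constant values $U_A$ and $U_B$ on the two sets, and
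\[
U_B-U_A=2\rho\delta H'+\rho\delta(U_B-U_A),\qquad\text{so}\qquad U_B-U_A=\frac{2\rho\delta H'}{1-\rho\delta}.
\]
Also $d=dK_u=\mu$. Formula \eqref{eq:E3} gives $E_0=c(H'+H+U_B-U_A)$ and $E_j=-cH'$ for $j\ge1$. The derivative in (ii) is therefore
\[
G_0-G_1=E_0-E_1-\Lambda'\ge(1-1/n)\Gamma_H-\Lambda',
\]
which proves (ii).

\emph{Construction for (b).} We may take $\Lambda'\ge\rho R$. Define $\alpha\in[0,1]$ by $\Lambda'/R=\alpha(1-\rho)+\rho$. We specify rewards in $[0,1]$, and a reward $y$ stands for the cost $g_{\max}(1-2y)$. The states are $z_0,\dots,z_k$, $a_1,\dots,a_n$, \textsf{win} and \textsf{dead}. The process starts at $z_0$.
\begin{itemize}
\item At $z_t$ with $t<k$, action $0$ earns $\alpha$ and leads to $z_{t+1}$. At $z_k$, it earns $1$ and stays.
\item At $z_0$ or $a_j$, action $j\ge1$ earns $0$ and leads to $a_j$.
\item At \textsf{win}, or at $a_i$ with $i\ne j$, action $j\ge1$ earns $1$ and leads to \textsf{win}.
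\item Every other state-action pair earns $0$ and leads to \textsf{dead}.
\end{itemize}
For $j\ge1$, the policy $\pi_j$ earns nothing, so $\gap(\pi_j)=\Lambda'$. With $p=w_0$, we have $F(w)=R/2-Rf(w)$, where
\[
\frac{f(w)}{1-\rho}=\alpha p+\sum_{m\ge1}\rho^mp^{m+1}+\Big((1-p)^2-\sum_{j\ge1}w_j^2\Big)\sum_{m\ge1}\rho^m(1-p)^{m-1}.
\]
On the face $p=0$ this gives $f=\rho(1-\|w\|_2^2)$, which proves (i). Along $v(p)$, the large bracket equals $(1-1/n)(1-p)^2$. Since $(1-\rho)\sum_{m\ge1}(m+1)\rho^m=\rho+c$, the derivative in (ii) is
\[
R\big[(1-1/n)(\rho+c)-\alpha(1-\rho)\big]\longrightarrow\Gamma_R-\Lambda'>0.
\]

\emph{Conclusion.} By (i), (ii) and Lemma~\ref{lem:face}, $u$ is a strict local minimum for large $n$.

By Lemma~\ref{lem:smooth}, the second derivative of $F(v(p))$ is bounded independently of $n$. So for large $n$, its first derivative is positive on $[0,1/(n+1)]$. Both algorithms start at $v(1/(n+1))$, and by symmetry their iterates have the form $v(p_t)$. A mirror step satisfies $\ip{G(w^t)}{w^{t+1}-w^t}\le0$. By induction, $p_{t+1}\le p_t\le1/(n+1)$. Hence $\gap(w^t)\ge\Lambda'n/(n+1)>\Lambda$ for large $n$.
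\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(c) and Corollary~\ref{cor:window}(b)]
In the running example, $\pi_j$ with $j\in\{1,2\}$ earns $b/(1-x)=H$ from state $3-j$ and nothing from the other states. The policy $\pi_0$ earns $Y$ from every state. So the relative span is at most $H$.

Put $q=(x/\gamma)^k$. A window of $\pi_j$ started at $3-j$ earns $H_k:=H(1-x^k)=H(1-\rho q)$, and it fails to move with probability $q$. Under $w=(0,\frac12+z,\frac12-z)$, the state at time $mk$ is $1$ with probability $\frac12+(1-q^m)z$, where $q^0=1$. The total reward is thus
\[
H_k\sum_{m\ge0}\rho^m\Big(\tfrac12-2(1-q^m)z^2\Big).
\]
It is largest at $u=(0,\frac12,\frac12)$.

Under $u$, the total reward is $H_k/(2(1-\rho))$ from states $1$ and $2$, which carry all of $\nu$, and it is $0$ from state $0$. One window of $\pi_0$ followed by $u$ earns $(1-\rho)Y$. By Lemma~\ref{lem:face}, $u$ is a local minimum of $F$ whenever $Y<H_k/(2(1-\rho)^2)$. Its gap is $Y-H/2$.

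Since $2-\rho-q\ge1-\rho q$,
\[
\frac{H_k}{2(1-\rho)^2}-\frac H2=\frac{\rho H(2-\rho-q)}{2(1-\rho)^2}\ge\frac{\rho H_k}{2(1-\rho)^2}.
\]
If $H\le2g_{\max}$, then $H_k=H$. Otherwise,
\[
H_k\ge H\big(1-\exp(-2kg_{\max}/H)\big)\ge0.63\min\{H,2kg_{\max}\}.
\]
Also $2kg_{\max}\ge(1-\rho)R$ and $R-H/2\ge R/2$. So the supremum of $\gap(u)$ over admissible $Y$ is at least
\begin{equation}\label{eq:three}
\min\Big\{\frac R2,\ 0.31\,\frac{\rho H}{(1-\rho)^2},\ 0.31\,cR\Big\}.
\end{equation}
Since $\Gamma_H\le3\rho H/(1-\rho)^2$ and $\Gamma_R\le3cR$, this is strictly larger than $\frac1{10}\min\{R,\Gamma\}$. This proves Theorem~\ref{thm:tight}(c).

In Corollary~\ref{cor:window}(b), we have $1-\rho\le k(1-\gamma)\le\frac13\sqrt{H/(\varepsilon R)}\le\frac13$. Hence $\rho H/(1-\rho)^2\ge6\varepsilon R$ and $c\ge2$. So \eqref{eq:three} exceeds $\varepsilon R$.
\end{proof}

\subsubsection{Part 3.2) Query Lower Bound}

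\begin{proof}[Proof of Theorem~\ref{thm:oracle}(b)]
\emph{Step 1: a quadratic objective.} The states are $0,1,\dots,N$, and the process starts at $0$. Action $j\in\{1,\dots,N\}$ always leads to state $j$, so $\delta=0$. Given a symmetric $N\times N$ matrix $M$ and $y\in\mathbb R^N$, use \eqref{eq:realize} to set
\[
J^j(0)=cM_{jj},\qquad J^j(i)=cM_{jj}+M_{ij}+y_j-y_i\quad(i\ge1).
\]
Put $m=\sum_jw_jM_{jj}$ and $\bar y=\sum_jw_jy_j$. In \eqref{eq:U}, $r$ is the constant $w^\top Mw-m$, so $U=cr$. This gives
\[
F(w)=c\,w^\top Mw,\qquad V(j)=(Mw)_j+\bar y-y_j+c\,w^\top Mw\quad(j\ge1).
\]
The measure $\nu$ has mass $1$ at state $0$ and mass $cw_i$ at state $i$. Therefore
\[
G_j(w)=J^j(0)+c\sum_iw_iJ^j(i)+c\big(V(j)-J^j(j)\big)=2c(Mw)_j+c^2w^\top Mw.
\]
So the answer to a query $w$ is a function of $w$ and $Mw$.

\emph{Step 2: random instances.} Put $\xi=\varepsilon H/3$, $H_0=H-2\xi$ and $\sigma^2=\xi^2/(6\ln N)$. Equip the symmetric matrices with the Frobenius inner product. Let $W$ be a centered isotropic Gaussian in this space, with variance $\sigma^2$ in each direction. For an index $l\in\{1,\dots,N\}$, take
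\[
M=H_0I-3H_0e_le_l^\top+W,\qquad y=H_0e_l.
\]
Each entry of $W$ has variance at most $\sigma^2$. By a union bound, the event $\mathcal E=\{\max_{i,j}|W_{ij}|\le\xi\}$ has probability at least $1-2/N$.

On $\mathcal E$, every number $M_{ij}+y_i+y_j$ is within $\xi$ of $0$ or of $H_0$. Take $\phi(0)=0$ and $\phi(i)=-2y_i$. Then $J^j-\phi-cM_{jj}$ takes values in $[-\xi,H_0+\xi]$, so the relative span is at most $H$. Also on $\mathcal E$, the policy $\pi_l$ is optimal, and every $j\ne l$ has
\[
\gap(\pi_j)=c(M_{jj}-M_{ll})\ge c(3H-8\xi)>(1-\varepsilon)\,3cH.
\]

\emph{Step 3: the index is hard to find.} Answer the queries by the formulas of Step 1. Let $\mathbb P_l$ be the law of the method's random seed and observations under index $l$. Let $\mathbb P_0$ be this law when $M=H_0I+W$.

Let $O_t$ be the orthogonal projection onto the orthogonal complement of the first $t$ queries. The map $X\mapsto X-O_tXO_t$ is the orthogonal projection onto a subspace $\mathcal L_t$ of symmetric matrices, and these subspaces increase with $t$. The projection of $M$ onto $\mathcal L_t$ determines $Mw$ for each of the first $t$ queries $w$. We may therefore take this projection to be the observation at step $t$.

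The subspace $\mathcal L_t$ is determined by the seed and the earlier observations. By induction, conditionally on these, the component of $W$ in $\mathcal L_{t-1}^\perp$ is still a centered isotropic Gaussian. The new information at step $t$ is thus a Gaussian vector in $\mathcal L_t\cap\mathcal L_{t-1}^\perp$ with variance $\sigma^2$ in each direction. Its means under $\mathbb P_0$ and $\mathbb P_l$ differ by the projection of $3H_0e_le_l^\top$ onto that space. The chain rule for relative entropy and Pythagoras' theorem give
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_l)=\frac{9H_0^2}{2\sigma^2}\,\mathbb E_0\big[1-\|O_Te_l\|_2^4\big]
\le\frac{9H^2}{\sigma^2}\,\mathbb E_0\big[1-\|O_Te_l\|_2^2\big].
\]
Since $\sum_l(1-\|O_Te_l\|_2^2)=\operatorname{tr}(I-O_T)\le T$, the average of these divergences over $l$ is at most $486\,T\ln N/(\varepsilon^2N)$. Pinsker's and Jensen's inequalities now give
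\[
\frac1N\sum_l\mathbb P_l[\hat\pi=\pi_l]\le\frac1N+\frac{16}{\varepsilon}\sqrt{\frac{T\ln N}{N}}=:p.
\]
For uniformly random $l$, we conclude that
\[
\Pr[\hat\pi\ne\pi_l\mid\mathcal E]\ge\Pr[\{\hat\pi\ne\pi_l\}\cap\mathcal E]\ge1-p-2/N.
\]
Some fixed pair $(l,W)$ satisfying $\mathcal E$ has at least this failure probability. By Step 2, it defines the required problem.
\end{proof}

\subsection{Intermediate Lemmas}

\begin{lemma}[Smoothness]\label{lem:smooth}
For $w\in\Delta(\Pi)$ and $z$ with $\sum_\pi z_\pi=0$,
\[
|z^\top\nabla^2F(w)z|\le\frac{\Gamma}{1-\rho\delta}\|z\|_1^2.
\]
\end{lemma}

\begin{proof}
Differentiating $(I-\rho K_w)V=C_w$ twice in the direction $z$ gives
\[
(I-\rho K_w)V'=\sum_\pi z_\pi Q_\pi,\qquad (I-\rho K_w)V''=2\rho\sum_\pi z_\pi K_\pi V'.
\]
So $z^\top\nabla^2F\,z=2c\sum_\pi z_\pi\,dK_\pi V'$. Since $z$ sums to zero,
\[
|z^\top\nabla^2F\,z|\le c\|z\|_1\spn(V')\le\frac{c\|z\|_1}{1-\rho\delta}\spn\Big(\sum_\pi z_\pi Q_\pi\Big).
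\]
We have $\spn(Q_\pi)\le R\le\Gamma_R/c$. By \eqref{eq:spans}, we also have $\spn(Q_\pi-\phi)\le H+\spn(V-J^\pi)\le\Gamma_H/c$. Subtracting $\phi$ from each $Q_\pi$ does not change $\sum_\pi z_\pi Q_\pi$. Its span is therefore at most $\|z\|_1\Gamma/c$.
\end{proof}

\begin{lemma}[Standard Three-Point Inequality]\label{lem:three}
If $w^+$ minimizes $\eta\ip{y}{\cdot}+D_\Phi(\cdot,w)$ over $\Delta(\Pi)$, then for all $v\in\Delta(\Pi)$,
\[
\eta\ip{y}{w^+-v}\le D_\Phi(v,w)-D_\Phi(v,w^+)-D_\Phi(w^+,w).
\]
\end{lemma}

\begin{proof}
First-order optimality gives $\eta\ip{y}{w^+-v}\le\ip{\nabla\Phi(w^+)-\nabla\Phi(w)}{v-w^+}$. Expanding the three divergences shows that the two right sides are equal.
\end{proof}

\begin{lemma}\label{lem:face}
Suppose $u$ minimizes $F$ on the face $\{w_0=0\}$ and $\ip{G(u)}{e_0-u}>0$. Then $u$ is a local minimum on $\Delta(\Pi)$. It is strict if $u$ is the unique minimizer on the face.
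\end{lemma}

\begin{proof}
A point $w$ near $u$ can be written as $(1-p)v+pe_0$, with $p\ge0$ small and $v$ on the face near $u$. By continuity of $G$, the derivative of $F$ in the direction $e_0-v$ is positive along the segment from $v$ to $w$. So $F(w)\ge F(v)\ge F(u)$. The first inequality is strict if $p>0$. Under uniqueness, the second is strict if $v\ne u$.
\end{proof}

\end{document}
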